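# Adversarial Robustness Increases Accuracy Disparity under General High-Dimensional Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial robustness widens the accuracy gap between imbalanced classes when the noise is Gaussian. For linear classifiers under heavy-tailed noise, the effect can vanish or reverse. We show that in high dimension the Gaussian behavior is the typical one. We consider two translates of any smooth density with a Lipschitz score, assuming no independence, symmetry, log-concavity or moments. The attack set is any symmetric convex set of bounded Euclidean radius. For a typical direction between the class centers, we determine the asymptotically optimal robust loss over all classifiers. Every near-optimal classifier essentially thresholds the total-variation denoising of the score, and its class-wise errors are mixtures of the Gaussian formulas. Consequently, whenever robustness costs anything, it strictly increases accuracy disparity at every imbalance ratio, whatever the tail. A complementary inequality, averaged over the imbalance ratio, holds for general distributions and hypothesis classes.

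## 1 Introduction

Adversarial training tends to widen the difference in accuracy between classes (Benz et al., 2021; Xu et al., 2021). Hu, Wu, Zhang and Zhao (2023) proved that this is inherent for an imbalanced Gaussian mixture. For linear classifiers under Cauchy noise, they found that the effect can disappear or change sign. They suggested that the tail of the distribution is a deciding factor.

Which of these behaviors is the general one? Outside the Gaussian model, linear classifiers can be far from optimal, so the question concerns the best robust classifier of any form. Knowing its robust loss is not enough, because disparity is measured on clean data. We must identify the classifier itself, under noise with arbitrary dependence and an attack that is comparable to the signal.

**Our Contributions.**

- For high-dimensional noise with a Lipschitz score and a typical signal direction, we find the optimal robust loss. We also identify all near-optimal classifiers and compute their clean class-wise errors (Theorem 3.1).
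- We deduce that robustness asymptotically never reduces disparity in this model, and strictly increases it unless robustness is free (Theorem 3.3). The conclusion holds for Cauchy noise and for dependent heavy-tailed image models.
- Without any assumption on dimension or smoothness, we show that the disparity gap, accumulated over imbalance ratios, is at least the price of robustness (Theorem 4.1).

## 2 Preliminaries

**Problem setup.** We study a sequence of problems indexed by the dimension $d\to\infty$, and usually omit the index. The imbalance ratio $R=\Pr(y=-1)/\Pr(y=+1)>1$ is fixed. Given $y$, the input is $y\theta$ plus noise with law $\mu(dx)=e^{-V(x)}dx$ on $\mathbb R^d$. Thus class $y$ has law $\mathcal P^y(E)=\mu(E-y\theta)$. For constants $\Lambda\ge1$ and $M$ independent of $d$, we assume the following.

- **(A1)** $V$ is smooth and $\|\nabla^2V\|_{\rm op}\le\Lambda$ everywhere.
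- **(A2)** The attack set $B$ is compact, convex, symmetric, and contained in the centered Euclidean ball of radius $M$.
- **(A3)** $\theta=A\zeta$, where $\zeta\sim\mathcal N(0,I_d)$, $\|A\|_{\rm HS}\le M$ and $\|A\|_{\rm op}\to0$.

The vector $\theta$ is drawn once and is known to the classifier. Its randomness only defines what "typical" means. The basic case is $\theta\sim\mathcal N(0,m^2I/d)$, with $B$ the $\ell_p$ ball of radius $\varepsilon d^{1/p-1/2}$ for $2\le p\le\infty$. Signal and attack then have the same order in each coordinate, as in Tsipras et al. (2019).

**Objective functions.** A classifier is any Borel map $h:\mathbb R^d\to\{\pm1\}$. Its class-wise losses are
$$\ell^y_{\rm std}(h)=\mathcal P^y(h\ne y),\qquad \ell^y_{\rm rob}(h)=\mathcal P^y(\{h\ne y\}+B).$$
The second set is analytic, hence measurable. In both cases the overall loss is $\ell=(\ell^++R\ell^-)/(1+R)$, and $\ell^*$ is its infimum over classifiers. We write $h_{\rm std}$ and $h_{\rm rob}$ for *arbitrary* sequences of classifiers whose respective losses are within $o(1)$ of $\ell^*_{\rm std}$ and $\ell^*_{\rm rob}$.

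**Accuracy disparity.** Following Hu et al., set
$$AD(h)=\ell^+_{\rm std}(h)-\ell^-_{\rm std}(h),\qquad {\rm gap}(R)=AD(h_{\rm rob})-AD(h_{\rm std}).$$

**Notation.** We put $t=\frac12\log R$ and let $\Phi$ be the standard normal distribution function. Euclidean and Hilbert–Schmidt norms are written $|\cdot|$. The support function of $B$ is $N(q)=\max_{v\in B}q\cdot v$. The space $H^1$ consists of $L^2$ functions with weak gradient in $L^2$.

## 3 Smooth Noise: Robustness Implies Accuracy Disparity

### 3.1 Main Results

For a vector field $u$, let $\delta u=u\cdot\nabla V-\operatorname{div}u$. This is the adjoint of the gradient in $L^2(\mu)$. Let $\mathcal D$ be the $L^2(\mu)$-closure of $\{\delta u:u\in H^1,\ u(x)\in B\text{ a.e.}\}$. The total variation associated with the attack is
$$J(F)=\sup_{k\in\mathcal D}\mathbb E_\mu[Fk].$$
For $F\in H^1$, integration by parts gives $J(F)=\mathbb E_\mu N(\nabla F)$. Define the *score* and the *robust score* by
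$$g_\theta=\theta\cdot\nabla V,\qquad f_\theta=\arg\min_{F\in L^2(\mu)}\Big\{\tfrac12\mathbb E_\mu(F-g_\theta)^2+J(F)\Big\}.\tag{1}$$
By Moreau's decomposition, $g_\theta-f_\theta$ is the projection of $g_\theta$ onto the closed convex set $\mathcal D$. Hence $f_\theta$ depends continuously on $\theta$ and has a jointly measurable version. Put
$$r(x)^2=\mathbb E_\theta\, g_\theta(x)^2,\qquad a(x)=\mathbb E_\theta\, g_\theta(x)f_\theta(x),\qquad s(x)^2=\mathbb E_\theta f_\theta(x)^2.$$
Where $s=0$ we also have $a=0$, and we read $\pm t/0$ as $\pm\infty$. The proofs for this section are in Appendix A.

**Theorem 3.1.** *Assume (A1)–(A3). There are sets $\Theta_d$ with $\Pr(\theta\in\Theta_d)\to1$ such that the following hold for every sequence $\theta\in\Theta_d$ and every $R>1$.*

1. *The optimal robust loss is*
$$\ell^*_{\rm rob}=\frac1{1+R}\,\mathbb E_\mu\Big[\Phi\Big(\frac{t-s^2}{s}\Big)+R\,\Phi\Big(\frac{-t-s^2}{s}\Big)\Big]+o(1).$$
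2. *Every $h_{\rm rob}$ satisfies $\mathcal P^\pm\big(h_{\rm rob}\ne\operatorname{sgn}(f_\theta-t)\big)\to0$, and*
$$\ell^\pm_{\rm std}(h_{\rm rob})=\mathbb E_\mu\Phi\Big(\frac{\pm t-a}{s}\Big)+o(1).$$
3. *Every $h_{\rm std}$ satisfies $\mathcal P^\pm\big(h_{\rm std}\ne\operatorname{sgn}(g_\theta-t)\big)\to0$, and*
$$\ell^\pm_{\rm std}(h_{\rm std})=\mathbb E_\mu\Phi\Big(\frac{\pm t-r^2}{r}\Big)+o(1).$$

Part 2 describes the classifier on clean data. The robust optimum is attained asymptotically by thresholding a smoothed approximation of $f_\theta$, the same one for all $R$.

**The two effects of robustness.** In the Gaussian case, Hu et al. separate a change of direction from a shrinkage of norm. Both effects persist.

**Proposition 3.2.** *We have $a\le rs$, and $\mu(s^2\le a+\eta)\to1$ for every $\eta>0$.*

Thus, in the limit, $s\le a/s\le r$ wherever $s>0$. The inequality $a/s\le r$ says that the robust score separates the clean classes less well. The inequality $s\le r$ says that the threshold $t$ displaces its decisions further.

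**Theorem 3.3.** *In the setting of Theorem 3.1, for every $R>1$,*
$$\liminf_{d\to\infty}{\rm gap}(R)\ge0.$$
*Along any subsequence, the following are equivalent:*

1. *${\rm gap}(R)\to0$;*
2. *$\ell^*_{\rm rob}-\ell^*_{\rm std}\to0$;*
3. *$\ell_{\rm std}(h_{\rm rob})-\ell^*_{\rm std}\to0$;*
4. *$\mathbb E_\mu(g_\theta-f_\theta)^2\to0$.*

The last condition does not involve $R$. An attack that has a cost at one imbalance ratio therefore lowers accuracy and raises disparity at all of them. The usual attacks do have a cost.

**Corollary 3.4.** *Assume (A1) and $\liminf\mathbb E_\mu|\nabla V|^2/d>0$. Let $\theta\sim\mathcal N(0,m^2I/d)$, and let $B$ be the $\ell_p$ ball of radius $\varepsilon d^{1/p-1/2}$, where $m,\varepsilon>0$ and $2\le p\le\infty$. Then $\Theta_d$ can be chosen so that $\liminf{\rm gap}(R)>0$ for every $R>1$.*

### 3.2 An Illustrating Example

Consider a product of Student experts, a model used for natural images (Roth and Black, 2009):
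$$V(x)=\text{const}+\sum_k\log\big(1+(e_k\cdot x)^2\big).$$
Suppose the filters $e_k$ include the coordinate vectors and satisfy $\sum_ke_ke_k^\top\preceq C_0I$. The density decays polynomially, and its coordinates are generally dependent. It satisfies the hypotheses of Corollary 3.4 (Appendix A.6), so robustness strictly increases disparity.

With only the coordinate filters, we obtain the Cauchy noise studied by Hu et al. If $\|w\|_1=1$, then $w\cdot x$ is standard Cauchy centered at $y\,w\cdot\theta$. Its likelihood ratio is at most $e^{2\|\theta\|_\infty}$, which tends to $1$. The best linear rule, standard or robust, therefore always predicts the majority class, and the gap is zero. This is the behavior described in their Theorem 4.5.

Unrestricted classifiers instead have $r^2\to m^2/2$ and a strictly positive gap. In this regime, the vanishing gap is caused by the restriction to linear rules.

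### 3.3 Connection to Total-Variation Regression

Problem (1) is a weighted form of the denoising model of Rudin, Osher and Fatemi (1992). Its description as a projection is familiar from Chambolle (2004).

Suppose $\mu=\mathcal N(0,\Omega)$. Let $u_*$ minimize $(\theta-u)^\top\Omega^{-1}(\theta-u)$ over $u\in B$, and put $v=\Omega^{-1}(\theta-u_*)$. Then $N(v)=u_*\cdot v$, which is the optimality condition for $f_\theta(x)=v\cdot x$. For $\ell_p$ attacks, this recovers the $\ell_q$-regularized linear regression of Hu et al., where $1/p+1/q=1$.

In general, the dual variable of (1) is a vector field $u(x)\in B$, and it supplies the attack. But (1) is a first-order problem, while the attack moves points a constant distance. The main work is to show that, for typical $\theta$, problem (1) has approximate solutions that are almost affine on balls of constant radius.

## 4 Beyond Typical Directions: A Distribution-Free Average

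The reversal in Theorem 4.7 of Hu et al. requires a coordinate with a large signal, which (A3) excludes. A weaker conclusion holds even in such cases.

**Theorem 4.1.** *Let $\mathcal P^+\ll\mathcal P^-$ be any distributions, and let $B$ be any Borel set containing $0$. Restrict both minimizations to any class of classifiers that contains the constant $-1$. Suppose exact minimizers are chosen for each $R$ so that ${\rm gap}(R)$ is measurable. Then for every $R_0\ge1$,*
$$\liminf_{R_1\to\infty}\int_{R_0}^{R_1}{\rm gap}(R)\,\frac{dR}{1+R}\ \ge\ (1+R_0)\big(\ell^*_{\rm rob}-\ell^*_{\rm std}\big)\Big|_{R=R_0}.$$

The proof is in Appendix B. Any reduction of disparity over one range of ratios is thus repaid at larger ratios, whether the classifiers are linear or neural networks.

## 5 Related Work

**Robustness and fairness.** Xu et al. (2021) study Gaussian classes of unequal difficulty. Hu et al. (2023) study imbalance, and our comparison of disparities uses their direction-and-norm argument. Zhang et al. (2026) analyze imbalance in a model with robust and non-robust features.

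**Optimal robust classifiers.** Bhagoji et al. (2019) and Pydi and Jog (2020) express the optimal robust loss through optimal transport and evaluate it in Gaussian and some one-dimensional cases. Bungert et al. (2023) rewrite adversarial training exactly as a nonlocal total-variation problem. Morris et al. (2026) control its distance from the Bayes rule for small budgets. These general results do not give the sign of the disparity gap.

*Comparison with the two closest works.* Dobriban et al. (2020) characterize optimal and near-optimal robust classifiers for imbalanced Gaussian mixtures. Delgosha et al. (2022) allow non-Gaussian noise with independent coordinates and find a phase transition for $\ell_0$ attacks. To our knowledge, Theorem 3.1 is the first asymptotically exact solution for general dependent noise.

**Methods.** Our limit experiment is of the mixed normal type of Jeganathan (1982). Modified scores appear in robust testing in Rieder (1978), and the Gaussian behavior of typical projections in Diaconis and Freedman (1984). Deriving Gaussianity from small Hessians and integration by parts follows Chatterjee (2009) and Nourdin and Peccati (2009). We also use the sampling kernel of Lee et al. (2021), a commutator estimate in the spirit of DiPerna and Lions (1989), and a transport argument in the spirit of Kuwada (2010).

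## 6 Conclusion, Limitation and Future Directions

For smooth high-dimensional noise and typical signal directions, robust classification reduces to denoising the score. The resulting shrinkage increases accuracy disparity regardless of the tail.

**Limitation.** Theorem 3.1 concerns population losses in a binary location model and gives no convergence rate. It does not cover every signal direction. Assumption (A2) excludes $\ell_p$ attacks with $p<2$ at the radius $d^{1/p-1/2}$.

**Future directions.** It would be useful to treat several classes, and to learn the robust score from an estimate of $\nabla V$.

## References

- Benz, Zhang, Karjauv, Kweon (2021). Robustness may be at odds with fairness. arXiv:2010.13365.
- Bhagoji, Cullina, Mittal (2019). Lower bounds on adversarial robustness from optimal transport. *NeurIPS*.
- Brascamp, Lieb (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.
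- Bungert, García Trillos, Murray (2023). The geometry of adversarial training in binary classification. arXiv:2111.13613.
- Chambolle (2004). An algorithm for total variation minimization and applications. *J. Math. Imaging Vis.* 20.
- Chatterjee (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Relat. Fields* 143.
- Delgosha, Hassani, Pedarsani (2022). Binary classification under $\ell_0$ attacks for general noise distribution. arXiv:2203.04855.
- Diaconis, Freedman (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.* 12.
- DiPerna, Lions (1989). Ordinary differential equations, transport theory and Sobolev spaces. *Invent. Math.* 98.
- Dobriban, Hassani, Hong, Robey (2020). Provable tradeoffs in adversarially robust classification. arXiv:2006.05161.
- Frank, Wolfe (1956). An algorithm for quadratic programming. *Naval Res. Logist. Q.* 3.
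- Hu, Wu, Zhang, Zhao (2023). Understanding the impact of adversarial robustness on accuracy disparity. *ICML*.
- Jeganathan (1982). On the asymptotic theory of estimation when the limit of the log-likelihood ratios is mixed normal. *Sankhyā A* 44.
- Kuwada (2010). Duality on gradient estimates and Wasserstein controls. *J. Funct. Anal.* 258.
- Lee, Shen, Tian (2021). Structured logconcave sampling with a restricted Gaussian oracle. *COLT*.
- Morris, Murray, Stinson (2026). On the tradeoff between robustness and geometric accuracy in adversarial training. arXiv:2610.22955.
- Nourdin, Peccati (2009). Stein's method on Wiener chaos. *Probab. Theory Relat. Fields* 145.
- Pisier (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.
- Pydi, Jog (2020). Adversarial risk via optimal transport and optimal couplings. *ICML*.
- Rieder (1978). A robust asymptotic testing model. *Ann. Statist.* 6.
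- Roth, Black (2009). Fields of experts. *Int. J. Comput. Vis.* 82.
- Rudin, Osher, Fatemi (1992). Nonlinear total variation based noise removal algorithms. *Physica D* 60.
- Tsipras, Santurkar, Engstrom, Turner, Madry (2019). Robustness may be at odds with accuracy. *ICLR*.
- Xu, Liu, Li, Jain, Tang (2021). To be robust or to be fair. *ICML*.
- Zhang, Guo, Li, Shi, Liu (2026). Taming the long tail. arXiv:2605.13395.

## A Omitted Proofs from Section 3

Constants $C$ depend only on $\Lambda$ and $M$. A sequence is "bounded" if it is bounded uniformly in $d$. Limits are taken as $d\to\infty$ with the other parameters fixed. The letter $\xi$ denotes an independent standard Gaussian vector.

### A.1 Tools and a Smoothing Operator

We use five standard facts.

**(T1)** If $e^{-U}$ is a smooth probability density with $\|\nabla^2U\|_{\rm op}\le L$, then every $H^1$ vector field $w$ satisfies
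$$\mathbb E(w\cdot\nabla U-\operatorname{div}w)^2\le\mathbb E|\nabla w|^2+L\,\mathbb E|w|^2.$$
Indeed, integration by parts turns the left side into $\mathbb E\operatorname{tr}((\nabla w)^2)+\mathbb E\,w^\top\nabla^2U\,w$.

**(T2)** If $\nabla^2U\succeq\kappa I$ with $\kappa>0$, then $\operatorname{Var}F\le\kappa^{-1}\mathbb E|\nabla F|^2$ (Brascamp and Lieb, 1976).

**(T3)** Let $G_\sigma H(z)=\mathbb EH(z+\sigma\xi)$, where $H$ may be vector-valued. Bessel's inequality and Cauchy–Schwarz give, respectively,
$$|\nabla G_\sigma H|^2\le\sigma^{-2}G_\sigma|H|^2,\qquad G_\sigma|H|(z+v)\le e^{|v|^2/2\sigma^2}\big(G_\sigma|H|^2(z)\big)^{1/2}.$$

**(T4)** For smooth $F$ with values in a finite-dimensional normed space, standard Gaussian $\zeta$, and $q\in\{1,2\}$,
$$\mathbb E\|F(\zeta)-\mathbb EF\|^q\le(\pi/2)^q\,\mathbb E\Big\|\sum_l\xi_l\partial_lF(\zeta)\Big\|^q.$$
This is the Maurey–Pisier inequality (Pisier, 1986).

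**(T5)** Suppose symmetric matrices $T_l$ satisfy $\sum_l|T_lv|^2\le\alpha^2$ for all unit $v$, and $\sum_l|T_l|^2\le\beta^2$. Then $\mathbb E\|\sum_l\xi_lT_l\|_{\rm op}^2\le\sqrt3\,\alpha\beta$. This follows from
$$\mathbb E\operatorname{tr}\Big[\Big(\sum_l\xi_lT_l\Big)^4\Big]\le3\operatorname{tr}\Big[\Big(\sum_lT_l^2\Big)^2\Big]\le3\alpha^2\beta^2.$$

Until the end of Appendix A.3, we work on the joint space of $z=(x,\zeta)$ with the measure $\nu=\mu\otimes\mathcal N(0,I_d)=e^{-W}dz$. Note that $\|\nabla^2W\|_{\rm op}\le\Lambda$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\nu)$. The gradient $\nabla$ is in $z$, while $\delta$ acts only on $x$. "Odd" means odd in $\zeta$. We regard $g$ and $f$ as functions of $z$. By (T1) and (A1), $\|g\|+\|\nabla g\|\le C$.

Fix $0<\sigma\le(2\Lambda)^{-1/2}$. Let $Z\sim\nu$ and $\tilde Z=Z+\sigma\xi$, and define
$$QF(\tilde z)=\mathbb E[F(Z)\mid\tilde Z=\tilde z],\qquad K=G_\sigma Q.$$
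The operator $K$ is a positive semidefinite, self-adjoint Markov contraction on $L^2(\nu)$. It preserves oddness and the property of taking values in $B$. Its outputs are smooth, with differentiation justified by the Gaussian change of measure in (T3).

The conditional law of $Z$ has potential $W(z)+|z-\tilde z|^2/2\sigma^2$, up to a constant. Its Hessian lies between $1/(2\sigma^2)$ and $2/\sigma^2$. Since $\nabla QF=\sigma^{-2}\operatorname{Cov}(F,Z\mid\tilde z)$, Cauchy–Schwarz and (T2) give
$$\|\nabla QF\|_{\rm op}^2\le\frac2{\sigma^2}\|\operatorname{Cov}(F\mid\tilde z)\|_{\rm op},\qquad|\nabla QF|^2\le\frac2{\sigma^2}Q|F|^2.\tag{2}$$
We also have $\|F-KF\|^2\le\langle F,F-KF\rangle=\mathbb E\operatorname{Var}(F\mid\tilde Z)$. Together with (T2) and (T3), these yield
$$\|\nabla KF\|\le\frac2\sigma\|F\|,\qquad\|\nabla^2KF\|\le\frac2{\sigma^2}\|F\|,\qquad\|F-KF\|\le2\sigma\|\nabla F\|.\tag{3}$$

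For scalar $F\in H^1$, conditional integration by parts gives
$$Q\nabla F-\nabla QF=\operatorname{Cov}(F,\nabla W\mid\tilde z).$$
By (T2), $\operatorname{Var}(v\cdot\nabla W\mid\tilde z)\le2\sigma^2\Lambda^2$ for unit $v$. Hence $\|K\nabla F-\nabla KF\|\le2\Lambda\sigma\|F\|$. Taking adjoints, every $u\in L^2(\nu;\mathbb R^d)$ satisfies
$$|\langle u,\nabla_xKF\rangle-\langle\delta Ku,F\rangle|\le2\Lambda\sigma\|u\|\|F\|.\tag{4}$$
By (3), (T1) and density, (4) holds for all $F\in L^2(\nu)$.

### A.2 A Class of Almost Affine Functions

Call an $L^2$-bounded sequence of $\mathbb R^d$-valued maps $u$ **slow** if
$$\mathbb E\|\operatorname{Cov}(u(Z)\mid Z+\sigma\xi)\|_{\rm op}\to0\quad\text{for every fixed }0<\sigma\le(2\Lambda)^{-1/2}.$$
Slow sequences form a vector space. By (T2), an $L^2$-bounded sequence is slow if $\|\nabla u\|_{\rm op}\to0$ in $L^2$. Conversely, if $u$ is slow, then (2) shows that $\|\nabla Ku\|_{\rm op}\to0$ in $L^2$.

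Call an $L^2$-bounded sequence of scalar functions $F$ **flat** if $F$ is odd and $\nabla_\zeta F$ is slow. Flat sequences also form a vector space. The score $g$ is flat, because the Jacobian of $\nabla_\zeta g=A^\top\nabla V$ has operator norm at most $\Lambda\|A\|_{\rm op}$.

**Lemma A.1.** *Fix $\sigma$.*

*(a) If $F$ is flat, then $\sup_{|v|\le M}\|\nabla\nabla_xKF(z+v)\|_{\rm op}\to0$ in $L^2(\nu)$.*

*(b) If $u$ is odd and slow, then $\delta Ku$ is flat.*

*Proof.* (a) Put $\Psi=\nabla_\zeta F$, $\sigma'=\sigma/\sqrt2$ and $H=G_{\sigma'}QF$. Then $KF=G_{\sigma'}H$. Let $Z'=Z+\sigma'\xi=(x',\zeta')$, and define
$$\alpha^2=G_{\sigma'}\|\nabla Q\Psi\|_{\rm op}^2,\qquad\beta^2=G_{\sigma'}|\nabla Q\Psi|^2.$$
By (2), $\mathbb E\alpha(Z')^2\to0$ and $\mathbb E\beta(Z')^2$ is bounded.

Given $\tilde Z$, the vector $\zeta$ is Gaussian with mean $\tilde\zeta/(1+\sigma^2)$ and fixed covariance, independently of $x$. Therefore
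$$\nabla_\zeta H=(1+\sigma^2)^{-1}G_{\sigma'}Q\Psi.$$
In particular, $\|\nabla_\zeta\nabla_xH\|_{\rm op}\le\alpha$.

To bound $\nabla_x^2H$, let $T_l=\partial_{\zeta_l}\nabla_x^2H$. By (T3), for every unit $x$-direction $v$,
$$\sum_l|T_lv|^2\le|\nabla G_{\sigma'}\partial_vQ\Psi|^2\le\sigma'^{-2}G_{\sigma'}|\partial_vQ\Psi|^2\le\alpha^2/\sigma'^2.$$
Summing the intermediate bound over a basis gives $\sum_l|T_l|^2\le\beta^2/\sigma'^2$.

The matrix $\nabla_x^2H(x',\zeta')$ is odd in $\zeta'$, so it has conditional mean zero given $x'$. Moreover $\zeta'\sim\mathcal N(0,(1+\sigma'^2)I)$ is independent of $x'$. Thus (T4) and (T5) give
$$\mathbb E\|\nabla_x^2H(Z')\|_{\rm op}^2\le C\sigma^{-2}\,\mathbb E[\alpha(Z')\beta(Z')]\to0.$$
We conclude that $\mathbb E\|\nabla\nabla_xH(Z')\|_{\rm op}^2\to0$. Finally, (T3) gives
$$\sup_{|v|\le M}\|\nabla\nabla_xKF(z+v)\|_{\rm op}^2\le e^{M^2/\sigma'^2}\,G_{\sigma'}\|\nabla\nabla_xH\|_{\rm op}^2(z).$$
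Integrating over $z$ proves (a).

(b) The function $\delta Ku$ is odd. By (T1) and (3), both it and its $\zeta$-gradient are bounded in $L^2$. It remains to prove that this gradient is slow.

Now put $\alpha^2=G_\sigma\|\nabla Qu\|_{\rm op}^2$ and $\beta^2=G_\sigma|\nabla Qu|^2$. Again $\|\alpha\|\to0$ and $\|\beta\|$ is bounded. For a unit vector $b\in\mathbb R^d$, let $w=(b\cdot\nabla_\zeta)Ku$. Then
$$b\cdot\nabla_\zeta\delta Ku=\delta w,\qquad|w|\le\alpha,\qquad|\nabla w|\le\alpha/\sigma.$$
By (T3), the Hessians $T_j=\nabla^2(Ku)_j$ satisfy the hypotheses of (T5) with constants $\alpha/\sigma$ and $\beta/\sigma$.

Fix an admissible scale $\tau$ and condition on $\tilde Z=Z+\tau\xi=\tilde z$. Let $U$ be the conditional potential, and let $\hat w=(w,0)$. Then
$$\delta w=(\hat w\cdot\nabla U-\operatorname{div}\hat w)-\tau^{-2}\,\hat w\cdot(z-\tilde z).$$
Apply (T1) to the first term and (T2) to the second. Since $Z-\tilde Z=-\tau\xi$, the $z$-gradient of $\hat w\cdot(z-\tilde z)$ at $Z$ is
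$$\hat w-\tau\Big(\sum_{j\le d}\xi_jT_j\Big)(0,b)^\top.$$
For a constant $C_{\sigma,\tau}$, we obtain
$$\operatorname{Var}(\delta w\mid\tilde Z)\le C_{\sigma,\tau}\,\mathbb E\Big[\alpha(Z)^2+\Big\|\sum_{j\le d}\xi_jT_j(Z)\Big\|_{\rm op}^2\ \Big|\ \tilde Z\Big].$$
The right side does not depend on $b$, so it bounds $\|\operatorname{Cov}(\nabla_\zeta\delta Ku\mid\tilde Z)\|_{\rm op}$. Since $\xi$ is independent of $Z$, (T5) bounds its expectation by $C'_{\sigma,\tau}\,\mathbb E[\alpha^2+\alpha\beta]$. This tends to zero. ∎

### A.3 An Attack and a Matching Classifier

The projection formula for $f$, applied for each $\zeta$, gives
$$\|f\|\le\|g\|,\qquad\mathbb E_\zeta J(f)=\langle f,g-f\rangle,\qquad\|F-f\|^2\le\|F\|^2-\|f\|^2.\tag{5}$$
The last inequality holds whenever $(g-F)(\cdot,\zeta)\in\mathcal D$ for almost every $\zeta$.

If $u$ takes values in $B$, then $\delta Ku(\cdot,\zeta)\in\mathcal D$. Taking the supremum over such $u$ in (4) gives
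$$\mathbb EN(\nabla_xKf)\le\langle f,g-f\rangle+C\sigma.\tag{6}$$
By (3), $\|Kg-g\|\le C\sigma$, so $\|Kf-g\|\le\|f-g\|+C\sigma$. Replacing $f$ by $Kf$ therefore increases the objective in (1), averaged over $\zeta$, by at most $C\sigma$. Strong convexity yields
$$\|Kf-f\|+\|Kg-g\|\le C\sqrt\sigma.\tag{7}$$

**Lemma A.2.** *For each $\eta>0$, there is a sequence of smooth $B$-valued fields $u\in H^1(\nu)$ such that $g-\delta u$ is flat, $\|\nabla u\|_{\rm op}\to0$ in $L^2$, and $\|g-\delta u-f\|\le\eta$.*

*Proof.* Fix a small $\sigma$. We use a smoothed form of the iteration of Frank and Wolfe (1956). Start from $u_0=0$ and set
$$F_k=g-\delta Ku_k,\qquad b_k=\operatorname{proj}_B(\sigma^{-1}\nabla_xKF_k),\qquad u_{k+1}=(1-\sigma^3)u_k+\sigma^3b_k.$$
The projection onto $B$ is odd and $1$-Lipschitz. Hence Lemma A.1 shows inductively that each $u_k$ is odd, slow and $B$-valued, and that each $F_k$ is flat.

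The point $\operatorname{proj}_B(q/\sigma)$ maximizes $q\cdot v-\sigma|v|^2/2$ over $v\in B$. Its inner product with $q$ is therefore at least $N(q)-\sigma M^2/2$. Using (4), then $(g-f)(\cdot,\zeta)\in\mathcal D$, then (7), we get
$$\begin{aligned}\langle\delta Kb_k,F_k\rangle&\ge\mathbb EN(\nabla_xKF_k)-C\sigma(1+\|F_k\|)\\&\ge\langle g-f,KF_k\rangle-C\sigma(1+\|F_k\|)\\&\ge\langle g-f,F_k\rangle-C\sqrt\sigma\,(1+\|F_k\|).\end{aligned}$$

Let $F_k'=g-\delta Kb_k$ and $\Delta_k=\|F_k\|^2-\|f\|^2\ge0$. For small enough $\sigma$, the last display implies
$$2\langle F_k,F_k'-F_k\rangle\le-\Delta_k+C\sqrt\sigma\,(1+\Delta_k)\le-\tfrac12\Delta_k+C\sqrt\sigma.$$
By (T1) and (3), $\|F_k'-F_k\|\le C/\sigma$. Since $F_{k+1}=F_k+\sigma^3(F_k'-F_k)$,
$$\Delta_{k+1}\le(1-\sigma^3/2)\Delta_k+C\sigma^{7/2}.$$
After $n=\lceil\sigma^{-4}\rceil$ steps, $\Delta_n\le C\sqrt\sigma$. This number of steps does not depend on $d$. By (5), $u=Ku_n$ has the required properties when $\sigma$ is small enough. ∎

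Write
$$\Sigma(x)=\begin{pmatrix}r^2&a\\a&s^2\end{pmatrix}(x).$$
This matrix is positive semidefinite, and $\mathbb E_\mu\operatorname{tr}\Sigma\le C$.

**Proposition A.3.** *There are sets $\Theta_d$ with $\Pr(\theta\in\Theta_d)\to1$, numbers $L_d\to\infty$, and weakly differentiable positive semidefinite matrices $\Gamma(x)$ with*
$$\mathbb E_\mu|\Gamma-\Sigma|+\mathbb E_\mu|\nabla\Gamma|\to0,$$
*for which the following holds. Every sequence $\theta\in\Theta_d$ satisfies $|\theta|\le M+1$ and admits a $B$-valued field $u\in H^1(\mu)$ and smooth functions $p_1,p_2\in H^1(\mu)$ such that, with $w_1=\theta$ and $w_2=\theta-u$:*

- **(C1)** *$p_1-g_\theta$, $p_2-f_\theta$ and $\delta w_i-p_i$ tend to zero in $L^2(\mu)$.*
- **(C2)** *$\mathbb E_\mu\big[\mathbf 1\{\operatorname{tr}\Gamma\le L_d\}\,|w_i\cdot\nabla p_j-\Gamma_{ij}|\big]\to0$ for $i,j\in\{1,2\}$.*
- **(C3)** *The oscillation $\omega(x)=\sup_{v\in B}|p_2(x+v)-p_2(x)|$ satisfies $\omega-(\Gamma_{12}-\Gamma_{22})\to0$ in $\mu$-probability.*

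*Proof.* Fix $\sigma$ and apply Lemma A.2 with $\eta=\sigma^2$. Its proof uses its own, smaller smoothing scale. With $K$ at scale $\sigma$, set
$$F=g-\delta u,\qquad p_1=Kg,\qquad p_2=KF,\qquad\Gamma_{ij}(x)=\mathbb E_\zeta[p_ip_j].$$
By (7), the three differences in (C1) have $L^2(\nu)$ norm at most $C\sqrt\sigma$. It follows that $\mathbb E|\Gamma-\Sigma|\le C\sqrt\sigma$.

*Gradients.* For a unit $x$-direction $v$, the function $\partial_vp_j$ is odd. Hence (T2) gives
$$\mathbb E_\zeta(\partial_vp_j)^2\le\mathbb E_\zeta\|\nabla_\zeta\nabla_xp_j\|_{\rm op}^2.$$
This bound is uniform in $v$. Lemma A.1(a) and Cauchy–Schwarz then show that $\mathbb E|\nabla\Gamma|\to0$.

Let $D_{ij}=w_i\cdot\nabla_xp_j$. Then
$$|\nabla D_{ij}|\le\|\nabla w_i\|_{\rm op}\,|\nabla_xp_j|+|w_i|\,\|\nabla\nabla_xp_j\|_{\rm op}\to0\quad\text{in }L^1.$$
By (T4) with $q=1$, $\mathbb E|D_{ij}-\mathbb E_\zeta D_{ij}|\to0$.

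*Identifying $D_{ij}$.* Put $e(x)=\mathbb E_\zeta D_{ij}-\Gamma_{ij}$. Let $T$ denote clipping to $[-1,1]$. Let $\chi$ be a Lipschitz cutoff with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define
$$\varphi(x)=\chi(\sigma\operatorname{tr}\Gamma)\,T(e/\sigma).$$
Then $\mathbb E|\nabla\varphi|\to0$. The identity $\mathbb E\,\delta(\varphi p_jw_i)=0$ gives
$$\mathbb E[\varphi e]=\mathbb E[\varphi p_j(\delta w_i-p_i)]-\mathbb E[p_j\,w_i\cdot\nabla\varphi].$$
The first term is at most $C\sqrt\sigma$. The second tends to zero, since $\mathbb E_\zeta[|p_j||w_i|]\le C/\sqrt\sigma$ wherever $\nabla\varphi\ne0$. As $eT(e/\sigma)\ge(|e|-\sigma)_+$, we conclude that
$$\limsup_d\,\mathbb E\big[\mathbf 1\{\operatorname{tr}\Gamma\le1/\sigma\}\,|D_{ij}-\Gamma_{ij}|\big]\le C\sqrt\sigma.\tag{8}$$

*Oscillation.* By (6), (3) and $\|F-f\|\le\sigma^2$,
$$\mathbb EN(\nabla_xp_2)\le\langle f,g-f\rangle+C\sigma.$$
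On the other hand,
$$\mathbb E[u\cdot\nabla_xp_2]=\langle g-F,p_2\rangle\ge\langle f,g-f\rangle-C\sqrt\sigma.$$
So the nonnegative function $N(\nabla_xp_2)-u\cdot\nabla_xp_2$ has mean at most $C\sqrt\sigma$. Taylor's theorem and Lemma A.1(a) give $\omega-N(\nabla_xp_2)\to0$ in $L^2$. Since $u\cdot\nabla_xp_2=D_{12}-D_{22}$,
$$\limsup_d\,\mathbb E|\omega-(D_{12}-D_{22})|\le C\sqrt\sigma.\tag{9}$$

Finally, let $\sigma=\sigma_d\to0$ slowly enough that all the errors above tend to zero, and put $L_d=1/\sigma_d$. There are finitely many errors. By Markov's inequality, their values for fixed $\zeta$ tend to zero uniformly over compact sets of $\zeta$ whose probability tends to one. We may also require $|A\zeta|\le M+1$ on these sets, since $\operatorname{Var}|A\zeta|^2\le2M^2\|A\|_{\rm op}^2$. Let $\Theta_d$ be their images under $A$. Then (C1) holds, (8) gives (C2), and (8) and (9) give (C3). ∎

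### A.4 The Limit Experiment

Fix a sequence $\theta\in\Theta_d$. From now on $x\sim\mu$, and $p=(p_1,p_2)$. The pair $(p,\Gamma)$ is tight. By the subsequence principle, we may assume that it converges in law to a pair $(P,\bar\Sigma)$. Write $\bar r^2,\bar a,\bar s^2$ for the entries of $\bar\Sigma$. Fatou's lemma gives $\mathbb E|P|^2+\mathbb E|\bar\Sigma|<\infty$.

Let $\psi$ be a compactly supported $C^1$ function of $(p,\Gamma)$. The chain rule and Proposition A.3 give
$$\delta\big(\psi(p,\Gamma)\,w_i\big)=p_i\psi-\sum_j\Gamma_{ij}\,\partial_{p_j}\psi+o(1)\quad\text{in }L^1(\mu).\tag{10}$$
The left side has mean zero. Therefore $\mathbb E[P_i\psi]=\sum_j\mathbb E[\bar\Sigma_{ij}\partial_{p_j}\psi]$.

By a cutoff argument, this identity extends to $\psi=\phi(\bar\Sigma)e^{\mathrm i k\cdot P}$ with $\phi\in C_c^1$. The conditional characteristic function $c(k)$ of $P$ given $\bar\Sigma$ thus satisfies $\nabla c(k)=-\bar\Sigma k\,c(k)$. Hence
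$$P\mid\bar\Sigma\ \sim\ \mathcal N(0,\bar\Sigma).\tag{11}$$

The next lemma turns the first-order information in (10) into a bound for finite perturbations.

**Lemma A.4.** *Let $E_d$ be Borel sets such that $(\mathbf 1_{E_d},p,\Gamma)$ converges in law to $(I,P,\bar\Sigma)$. For $y=\pm1$,*
$$\mathcal P^y(E_d)\to\mathbb E\big[I\,e^{yP_1-\bar r^2/2}\big],\qquad\liminf_d\mathcal P^y(E_d+B)\ge\mathbb E\big[I\,e^{yP_2-\bar s^2/2}\big].$$

*Proof.* Take $y=1$. For $y=-1$, change the signs of $\theta$, $w_i$ and $p$. Let $B_1=\{0\}$ and $B_2=B$, so that $\theta-w_i(x)\in B_i$. It suffices to prove
$$\liminf_d\mu(E_d+B_i-\theta)\ge\mathbb E\big[I\,e^{P_i-\bar\Sigma_{ii}/2}\big],\qquad i=1,2.\tag{12}$$
Indeed, the first assertion follows by applying (12) with $i=1$ to $E_d$ and to its complement, because the exponential has mean one.

Let $\chi$ be a compactly supported $C^1$ cutoff with values in $[0,1]$, equal to $1$ near the origin. For $L\ge1$ and $\lambda\in[0,1]$, set
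$$\rho_\lambda=\chi\big((p,\Gamma)/L\big)\,e^{\lambda p_i-\lambda^2\Gamma_{ii}/2},\qquad\epsilon_{d,L}=\int_0^1\mathbb E_\mu\big|\partial_\lambda\rho_\lambda-\delta(\rho_\lambda w_i)\big|\,d\lambda.$$
Apply (10), whose error is uniform in $\lambda$. All terms cancel except those that differentiate the cutoff. By (11),
$$\limsup_d\epsilon_{d,L}\le\frac CL\int_0^1\mathbb E\big[|\bar\Sigma|\,e^{\lambda P_i-\lambda^2\bar\Sigma_{ii}/2}\big]d\lambda=\frac CL\,\mathbb E|\bar\Sigma|.\tag{13}$$

Choose a compact set $E'\subset E_d$ with $\mu(E_d\setminus E')\le1/d$. For $n\ge1$, define
$$\varphi_\lambda(x)=\Big(1-n\operatorname{dist}\big(x+(1-\lambda)\theta,\ E'+(1-\lambda)B_i\big)\Big)_+,$$
with $\varphi=0$ if $E'$ is empty. This function is Lipschitz in $(\lambda,x)$ and takes values in $[0,1]$.

For $v\in B_i$ and $0\le\eta\le1-\lambda$, convexity gives $(1-\lambda-\eta)B_i+\eta v\subset(1-\lambda)B_i$. Hence
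$$\varphi_{\lambda+\eta}\big(x+\eta(\theta-v)\big)\le\varphi_\lambda(x).$$
It follows that $\partial_\lambda\varphi+w_i\cdot\nabla\varphi\le0$ almost everywhere. Integration by parts now gives
$$\mathbb E_\mu[\varphi_1\rho_1]-\mathbb E_\mu[\varphi_0\rho_0]\le\int_0^1\mathbb E_\mu\big[\rho_\lambda(\partial_\lambda\varphi+w_i\cdot\nabla\varphi)\big]d\lambda+\epsilon_{d,L}\le\epsilon_{d,L}.$$
The error does not depend on $n$. Let $n\to\infty$ with $d$ fixed, and use $\rho_0\le1$, to obtain
$$\mu(E_d+B_i-\theta)\ge\mathbb E_\mu[\mathbf 1_{E'}\rho_1]-\epsilon_{d,L}.$$
For fixed $L$, $\rho_1$ is a bounded continuous function of $(p,\Gamma)$. Letting $d\to\infty$ and then $L\to\infty$ proves (12), by (13). ∎

### A.5 Proof of the Main Results

*Proof of Proposition 3.2.* The inequality $a\le rs$ is Cauchy–Schwarz. The other assertion follows from $\omega\ge0$, (C3), and $\mathbb E_\mu|\Gamma-\Sigma|\to0$. ∎

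In particular, $\bar s^2\le\bar a\le\bar r\bar s$ almost surely.

*Proof of Theorem 3.1.* Put
$$b(s)=\Phi(t/s-s)+R\,\Phi(-t/s-s),\qquad b(0)=1.$$
Condition on $\bar\Sigma$ and use (11). Under the weight $e^{yP_1-\bar r^2/2}$, the variable $P_2$ has law $\mathcal N(y\bar a,\bar s^2)$. Under the weight $e^{yP_2-\bar s^2/2}$, it has law $\mathcal N(y\bar s^2,\bar s^2)$. The threshold events below have null boundaries, because $t>0$ and $P_2=\bar a=0$ when $\bar s=0$.

*Upper bound.* Let $h^\circ=\operatorname{sgn}(p_2-t)$. A positive example can be successfully attacked only if $p_2-\omega\le t$. A negative example can be successfully attacked only if $p_2+\omega\ge t$. By (C3), $p_2-y\omega$ converges jointly with $(p,\Gamma)$ to $P_2-y(\bar a-\bar s^2)$. Under the first weight, this variable has conditional law $\mathcal N(y\bar s^2,\bar s^2)$. The first part of Lemma A.4 gives
$$\limsup_d\,(1+R)\,\ell_{\rm rob}(h^\circ)\le\mathbb E\,b(\bar s).$$

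*Lower bound.* Take any sequence of classifiers $h$. Pass to a further subsequence on which $(h,p,\Gamma)$ converges in law to $(H,P,\bar\Sigma)$. The second part of Lemma A.4 gives
$$\liminf_d\,(1+R)\,\ell_{\rm rob}(h)\ge\mathbb E\Big[e^{-\bar s^2/2}\big(\mathbf 1_{H=-1}\,e^{P_2}+R\,\mathbf 1_{H=1}\,e^{-P_2}\big)\Big].$$
The integrand is minimized by $H=\operatorname{sgn}(P_2-t)$, uniquely outside a null set. The minimum expectation is $\mathbb E\,b(\bar s)$. Hence $(1+R)\ell^*_{\rm rob}\to\mathbb E\,b(\bar s)$.

*Near-optimal classifiers.* For $h=h_{\rm rob}$, the two bounds force $H=\operatorname{sgn}(P_2-t)$ almost surely. Together with (C1), this gives $\mu(h_{\rm rob}\ne\operatorname{sgn}(f_\theta-t))\to0$. The first part of Lemma A.4 transfers this statement to $\mathcal P^\pm$ and yields
$$\ell^\pm_{\rm std}(h_{\rm rob})\to\mathbb E\,\Phi\big((\pm t-\bar a)/\bar s\big).$$

Since $t>0$, the integrands in the theorem are bounded continuous functions on positive semidefinite matrices. Also $\Sigma$ converges in law to $\bar\Sigma$. This proves parts 1 and 2. For part 3, repeat the argument with $(w_1,p_1,\{0\})$ in place of $(w_2,p_2,B)$ and with $\omega=0$. This also shows that $(1+R)\ell^*_{\rm std}\to\mathbb E\,b(\bar r)$. ∎

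*Proof of Theorem 3.3.* Let $q(m,c)=\Phi(c-m)-\Phi(-c-m)$. This function is nonincreasing in $m\ge0$ and strictly increasing in $c>0$. By Theorem 3.1,
$${\rm gap}(R)\to\mathbb E\big[q(\bar a/\bar s,\ t/\bar s)-q(\bar r,\ t/\bar r)\big],$$
where a term with zero denominator equals $1$. Since $\bar s^2\le\bar a\le\bar r\bar s$, the integrand is nonnegative. It vanishes exactly when $\bar s=\bar r$, in which case $\bar a=\bar r^2$ as well. This proves the inequality. It also shows that condition 1 is equivalent to $\bar s=\bar r$ almost surely.

Direct differentiation gives $b'(s)=-2\Phi'(t/s-s)<0$. So condition 2 is also equivalent to $\bar s=\bar r$ almost surely.

That equality implies condition 3 by the error formulas. Conversely, condition 3 makes $h_{\rm rob}$ a valid choice of $h_{\rm std}$. It therefore implies condition 1 by Theorem 3.1(3).

By (11) and the bounds on $\bar a$, we have $\bar s=\bar r$ almost surely if and only if $P_1=P_2$ almost surely. This says that $g_\theta-f_\theta\to0$ in probability. It remains to upgrade this to $L^2$. Exponentiating and integrating the bound
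$$-V(x-\lambda\theta)\ge-V(x)+\lambda g_\theta(x)-\Lambda\lambda^2|\theta|^2/2$$
gives $\mathbb E_\mu e^{\lambda g_\theta}\le e^{\Lambda\lambda^2|\theta|^2/2}$ for all real $\lambda$. Hence $g_\theta^2$ is uniformly integrable. Since $\mathbb E_\mu[f_\theta(g_\theta-f_\theta)]=J(f_\theta)\ge0$,
$$\mathbb E_\mu(g_\theta-f_\theta)^2\le\mathbb E_\mu[g_\theta(g_\theta-f_\theta)].$$
The difference $g_\theta-f_\theta$ is bounded in $L^2$, so the right side tends to zero whenever that difference does so in probability. This proves the equivalence with condition 4. ∎

### A.6 Proof of Corollary 3.4 and Details of the Example

*Proof of Corollary 3.4.* The set $B$ lies in the Euclidean ball of radius $\varepsilon$ and contains the cube $[-\varepsilon/\sqrt d,\varepsilon/\sqrt d]^d$. In this proof, $\|\cdot\|$ is the $L^2(\mu)$ norm.

The matrix $\mathcal I=\mathbb E_\mu[\nabla V\nabla V^\top]$ satisfies $0\preceq\mathcal I\preceq\Lambda I$ by (T1). So $\|g_\theta\|^2=\theta^\top\mathcal I\theta$ has mean $m^2\operatorname{tr}\mathcal I/d$ and variance $O(1/d)$. For some $c>0$, we therefore have $\|g_\theta\|\ge c$ with probability tending to one.

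Obtain $\theta'$ by clipping the coordinates of $\theta$ at $\pm L/\sqrt d$. For a large enough constant $L\ge\varepsilon$, the law of large numbers gives $\sqrt\Lambda\,|\theta-\theta'|\le c/2$ with probability tending to one. Intersect $\Theta_d$ with these two events. The constant field $(\varepsilon/L)\theta'$ lies in $B$, so
$$\|f_\theta\|\le\big\|g_\theta-\tfrac\varepsilon Lg_{\theta'}\big\|\le\big(1-\tfrac\varepsilon L\big)\|g_\theta\|+\tfrac{\varepsilon c}{2L}\le\|g_\theta\|-\tfrac{\varepsilon c}{2L}.$$
Condition 4 of Theorem 3.3 thus fails along every subsequence. ∎

*The example.* Let $U=\sum_k\log(1+(e_k\cdot x)^2)$. Then $\|\nabla^2U\|_{\rm op}\le2C_0$, and
$$\sum_i\log(1+x_i^2)\le U\le C_0|x|^2.$$
Jensen's inequality gives
$$\tfrac14\mathbb E_\mu U\le\log\frac{\int e^{-3U/4}\,dx}{\int e^{-U}\,dx}=O(d).$$
For the field $v(x)=(\arctan x_i)_i$, integration by parts and Jensen's inequality give
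$$\mathbb E_\mu[v\cdot\nabla V]=\sum_i\mathbb E_\mu\frac1{1+x_i^2}\ge d\,e^{-\mathbb E_\mu U/d}.$$
Since $|v|\le\pi\sqrt d/2$, Cauchy–Schwarz shows that $\mathbb E_\mu|\nabla V|^2/d$ is bounded away from zero.

## B Omitted Proofs from Section 4

*Proof of Theorem 4.1.* Let $L_1(R)=(1+R)\ell^*_{\rm rob}$ and $L_0(R)=(1+R)\ell^*_{\rm std}$. Both are minima of affine functions of $R$, so they are concave and locally Lipschitz. Wherever both are differentiable,
$$L_1'=\ell^-_{\rm rob}(h_{\rm rob}),\qquad L_0'=\ell^-_{\rm std}(h_{\rm std}).$$

Every classifier satisfies $AD(h)=(1+R)\big(\ell_{\rm std}(h)-\ell^-_{\rm std}(h)\big)$. Since $\ell^-_{\rm std}\le\ell^-_{\rm rob}$, it follows that
$$AD(h_{\rm rob})\ge L_0-(1+R)L_1',\qquad AD(h_{\rm std})=L_0-(1+R)L_0'.$$
Thus ${\rm gap}(R)/(1+R)\ge-(L_1-L_0)'(R)$ almost everywhere, and
$$\int_{R_0}^{R_1}{\rm gap}(R)\,\frac{dR}{1+R}\ge(L_1-L_0)(R_0)-(L_1-L_0)(R_1).$$

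The constant classifier shows that $L_1\le1$. By monotone convergence,
$$L_0(R)\ge\int\min\Big(\frac{d\mathcal P^+}{d\mathcal P^-},\,R\Big)\,d\mathcal P^-\to1\quad\text{as }R\to\infty.$$
Hence $(L_1-L_0)(R_1)\to0$, which proves the theorem. ∎
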